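# Guaranteed Loss with Several Assets and the Black–Scholes Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that for each pair of assets we know only a floor on the total quadratic variation of their relative returns. We ask whether the Black–Scholes price is then a lower bound for an option on the best asset. We prove that it is for up to four assets, and for any number of assets when the floors come from a one-factor model. If single-period returns are at most $M$, an online trading algorithm enforces the bound up to $O(\sqrt M)$. For continuous martingales the bound is exact, which gives a Sudakov–Fernique inequality with constant one. It follows that a planar continuous martingale whose total quadratic covariation is at least $\Sigma$ dominates $N(0,\Sigma)$ in convex order. Five or more assets with general floors remain open.

## 1 Introduction

A *best-of* option pays, at time $T$, the largest of several asset prices. If one of the assets is $K$ dollars in cash, this is $K$ plus a call on the best stock. Its price in the Black–Scholes model is classical [13, 17, 11].

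DeMarzo, Kremer and Mansour [5] bound option prices without a stochastic model. Their lower bound uses an unusual kind of online algorithm, one with a *guaranteed loss*: on every path with enough quadratic variation, it ends behind the better of a stock and a bond. Their algorithm for upper bounds trades any number of assets, but their guaranteed loss involves only two. We ask the following question.

> If each pair of assets is known to accumulate at least a given quadratic variation, can an online algorithm guarantee the full loss that the Black–Scholes model predicts?

For two assets with continuous prices the answer is yes, by an argument that goes back to [4, 14]. One follows the Black–Scholes hedge for the variance still owed, and stops when nothing is owed.

With three assets this recipe breaks down. Take cash and two stocks, with floor $1$ for each stock against cash and floor $2$ for one stock against the other. These are the variances of two independent stocks. Now let the stocks move together until each has accumulated $3/4$. The amounts still owed are $1/4$, $1/4$ and $2$. No floor has been reached, yet the square roots violate the triangle inequality, so there is no Black–Scholes model to hedge with. Two nearby statements are in fact false: the one with ceilings in place of floors, and the one for basket options (Section 5.2).

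We show that the answer is nevertheless yes for up to four assets, and for any number of assets with one-factor floors (Theorem 6). In particular, the Black–Scholes formula for a call on the best of two or three stocks is the optimal robust lower bound as the jump size tends to zero.

In probabilistic terms, the Sudakov–Fernique inequality [18, 8] holds in these cases when the larger Gaussian vector is replaced by an arbitrary continuous martingale, and its variances by realized quadratic variations. For a planar continuous martingale started at the origin we deduce
$$[X]_T\succeq\Sigma\quad\Longrightarrow\quad \mathbb E f(X_T)\ge \mathbb E f(N(0,\Sigma))\quad\text{for every convex } f .$$
The multi-asset lower comparisons that we know of assume a bound on the covariance at every instant. Here only the totals are constrained, and the adversary chooses the timing and the correlations adaptively. Appendix A reviews the earlier work.

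Our algorithm hedges with the most valuable *model* that fits under the amounts still owed. For three assets, Black–Scholes models on subsets of the assets suffice. For four we add models that do not come from any Gaussian vector: three triangles glued around a vertex whose total angle exceeds $2\pi$.

## 2 Model

There are $N$ assets with prices $S_{i,t}=S_{i,t-1}(1+r_{i,t})>0$ for $t=1,\dots,T$. Cash earns no interest, is always available, and may be one of the $N$ assets. An *online trading algorithm* chooses its holdings, long or short, from the past returns. Its value at time $t$ is $G_t$.

An *array* has one real entry for each pair of assets. Inequalities and positive parts of arrays are taken entrywise, and products and exponentials of vectors are taken coordinatewise. For $h\in\mathbb R^N$ let $q(h)$ be the array $q_{ij}(h)=(h_i-h_j)^2$. A $(Q,M)$ *floor path* is a path with $|r_{i,t}|\le M$ and $\sum_t q(r_t)\ge Q$.

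**Definition 1** *$C^l(Q,M,T)$ is the supremum of all $c$ for which some online trading algorithm starts with $c$ and has $G_T\le\max_i S_{i,T}$ on every $(Q,M)$ floor path.*

If only floor paths can occur, an option price below $C^l$ allows an arbitrage: buy the option and sell the algorithm short.

An array $B$ on a set $J$ of assets is *Euclidean* if $B_{ij}=|v_i-v_j|^2$ for some vectors $v_i$. It is *one-factor* if the $v_i$ are collinear, and *nondegenerate* if they are affinely independent. The Euclidean arrays are exactly the pairwise variances of Black–Scholes models. Let $g$ be a standard Gaussian vector with density $\varphi$, and put $Y_i=S_ie^{v_i\cdot g-|v_i|^2/2}$. The Black–Scholes price is
$$\mathrm{BS}_J(S,B)=\mathbb E\max_{i\in J}Y_i=\int\max_{i\in J}S_i\,\varphi(y-v_i)\,dy .$$
We omit $J$ when it contains all the assets. The integral shows that the price depends on the $v_i$ only through $B$. It also shows that moving them to $v_i'$ changes the price by at most
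$$\sum_i S_i|v_i-v_i'|.\tag{1}$$
In particular $\mathrm{BS}_J$ is continuous.

For a function $F(S,R)$ of prices and an array, define
$$\mathcal L_hF=\frac12\sum_{i,j}h_ih_jS_iS_j\frac{\partial^2F}{\partial S_i\partial S_j}-\sum_{i<j}q_{ij}(h)\frac{\partial F}{\partial R_{ij}} .$$
Let $W$ be a standard Brownian motion. Appending the coordinate $\sqrt t\,h_i$ to each $v_i$ gives
$$\mathrm{BS}_J(S,B+tq(h))=\mathbb E\,\mathrm{BS}_J(Se^{hW_t-h^2t/2},B).$$
On the open set of nondegenerate arrays $\mathrm{BS}_J$ is smooth, so there $\mathcal L_h\mathrm{BS}_J=0$.

## 3 An online trading strategy: `floor-hedge`

The algorithm is driven by a function of the prices and of the array $R$ of amounts still owed.

**Definition 2** *A* potential *for a Euclidean array $Q$ is a continuous function $u(S,R)\ge0$, defined for all arrays $R$ and nondecreasing in $R$, such that*

1. $u(S,R)\le\max_iS_i+(\max_{i<j}R_{ij}^+)^{1/2}\sum_iS_i$;
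2. $u(S,R)\le\mathbb E\,u(Se^{hW_t-h^2t/2},R-tq(h))$ *for all $h$ and all $t\ge0$;*
3. $u(S,R)\ge\mathrm{BS}(S,\theta Q)$ *whenever $0\le\theta\le1$ and $\theta Q\le R^+$.*

**Smoothing:** Let $M\le1/4$ and $\delta=\sqrt M$. Let the $\xi_i$ and $\zeta_{ij}$ be independent with density $1/(\pi\cosh x)$, and set
$$w(S,R)=\mathbb E\,u(Se^{\delta\xi},R+\delta^2\zeta).$$
By property 1 there is a constant $c_N$ such that
$$w(S,R)\le\max_iS_i+c_N\delta\sum_iS_i\qquad\text{whenever }R\le0.\tag{2}$$

**Algorithm `floor-hedge`:** Put $\Gamma=\exp(2N\sqrt M+2N^2M)$ and $\kappa=\Gamma^{-2}(1+M)^{-4}$. The algorithm starts with $G_0=w(S_0,\kappa Q)-c_N\delta\sum_iS_{i,0}$ and maintains $R_t=\kappa\big(Q-\sum_{s\le t}q(r_s)\big)$. At time $t$ it holds $\partial_{S_i}w(S_t,R_t)-c_N\delta$ shares of asset $i$ and keeps the balance in cash.

The following guarantee is proved in Appendix B. Implied constants depend on $N$, $Q$ and $S_0$, but not on $T$.

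**Theorem 3** *Suppose that $Q$ has a potential.*

*(a) The algorithm* `floor-hedge` *has $G_0\ge\mathrm{BS}(S_0,Q)-O(\sqrt M)$, and $G_T\le\max_iS_{i,T}$ on every $(Q,M)$ floor path.*

*(b) Let $S_1,\dots,S_N$ be positive continuous martingales on $[0,T]$, started at $S_0$, with $[\ln(S_i/S_j)]_T\ge Q_{ij}$ almost surely. Then $\mathbb E\max_iS_{i,T}\ge\mathrm{BS}(S_0,Q)$.*

## 4 A robust lower bound

It remains to construct potentials.

### 4.1 Flat models and cone models

A *flat model* is a nonempty set $J$ of assets with a Euclidean array $B$ on $J$. Its value is $\mathrm{BS}_J(S,B)$.

For four assets we need a second kind of model. Choose any asset as the *apex*, label it $0$, and label the others $1,2,3$. Let $B$ be an array that is Euclidean on each triple $\{0,i,j\}$. Write $a_i=\sqrt{B_{0i}}$, and let $\alpha_{ij}\in[0,\pi]$ be the angle at the apex in the triangle $0ij$. We call $B$ a *cone model* if some $a_i$ vanishes or
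$$\alpha_{12}+\alpha_{13}+\alpha_{23}\ge2\pi .$$
It is *curved* if all the $a_i$ are positive and the inequality is strict. A cone model that is not curved is Euclidean. The cone models form a closed set that is invariant under scaling. Define
$$U(S,B)=\sum_{1\le i<j\le3}\mathrm{BS}_{0ij}(S,B)-\sum_{i=1}^3\mathrm{BS}_{0i}(S,B)+S_0 ,$$
where $S_0$ now denotes the price of the apex. Write $U(z)$ for this quantity with $S_0$ replaced by $z$. The value of the cone model is
$$\widehat U(S,B)=\min_{z\ge S_0}U(z).$$

In each triangle place the apex at the origin, and put $m_i=(Y_i-z)^+$. Then $U(z)=z+\sum_{i<j}\mathbb E\max(m_i,m_j)-\sum_i\mathbb E m_i$, so
$$z\le U(z)\le z+\sum_i\mathbb E(Y_i-z)^+.\tag{3}$$
Hence the minimum exists and $\widehat U$ is continuous. If $B$ is Euclidean, the three $Y_i$ have a joint law, and
$$U(z)=\mathbb E\max(z,Y_1,Y_2,Y_3)-\mathbb E\big(\min(Y_1,Y_2,Y_3)-z\big)^+.\tag{4}$$
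In that case $\widehat U=U\le\mathrm{BS}$.

The next lemma says that before a cone model calls for a short position in its apex, one does at least as well by discarding the apex.

**Lemma 4** *Every cone model is Euclidean on $\{1,2,3\}$. Suppose that $\widehat U(S,B)>\mathrm{BS}_{123}(S,B)$. Then $\widehat U(S,B)=U(S,B)$. If moreover $B$ is curved and $\alpha_{ij}=\pi$, then in the flat model on $\{0,i,j\}$ the apex is strictly best with positive probability.*

### 4.2 The bound

A model is *feasible* for $R$ if $B_{ij}\le R_{ij}^+$ for every pair of its assets.

**Theorem 5** *The following functions are potentials.*

*(a) For any $N$ and any one-factor $Q$: the largest value of a feasible one-factor flat model.*

*(b) For $N\le4$ and any Euclidean $Q$: the largest value of a feasible flat or cone model.*

Lemma 4 and Theorem 5 are proved in Appendix C. They give our main result.

**Theorem 6** *Let $Q$ be Euclidean, and suppose that $N\le4$ or that $Q$ is one-factor. Then for all $T$ and all $0<M\le1/4$,*
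$$C^l(Q,M,T)\ge\mathrm{BS}(S_0,Q)-O(\sqrt M),$$
*while $\limsup_{T\to\infty}C^l(Q,M,T)\le\mathrm{BS}(S_0,Q)$. Among positive continuous martingales that start at $S_0$ and meet the floors $Q$, the minimum of $\mathbb E\max_iS_{i,T}$ is exactly $\mathrm{BS}(S_0,Q)$.*

**Proof:** The lower bounds follow from Theorems 3 and 5. Geometric Brownian motion attains the continuous one.

For the discrete upper bound, realize $Q$ by $v_i\in\mathbb R^d$, with cash at the origin if it is one of the assets. For each coordinate $k$, play $n=\lfloor T/d\rfloor$ rounds with $r_{i,t}=\varepsilon_tv_{i,k}/\sqrt n$, where the $\varepsilon_t$ are independent fair signs. Use zero returns in the remaining rounds. For large $T$ these are floor paths, so every algorithm as in Definition 1 has $G_0=\mathbb EG_T\le\mathbb E\max_iS_{i,T}$. The prices have bounded second moments, so the right side tends to $\mathrm{BS}(S_0,Q)$ by the central limit theorem. □

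**Special case: equal floors.** Suppose that all prices start at $1$ and every floor equals a small number $Q_{min}$. As $M\to0$, the optimal lower bounds for an at-the-money call on the best of one, two and three stocks are approximately
$$0.399\sqrt{Q_{min}},\qquad 0.598\sqrt{Q_{min}},\qquad 0.728\sqrt{Q_{min}}.$$
Applying the two-asset argument to the best pair gives only the first of these numbers.

## 5 Extensions

### 5.1 Sudakov–Fernique and convex order

**Corollary 7** *Let $Z$ be a centered Gaussian vector in $\mathbb R^N$, where $N\le4$ or the covariance has rank at most one. Let $X$ be a continuous martingale with $X_0=0$ and $[X_i-X_j]_T\ge\mathbb E(Z_i-Z_j)^2$ almost surely. Then for every $x\in\mathbb R^N$,*
$$\mathbb E\max_i(x_i+X_{i,T})\ge\mathbb E\max_i(x_i+Z_i).$$

**Proof:** Stop $X$ if $\sum_i[X_i]$ reaches a level $L$. On that event, append an independent Brownian motion whose endpoint is distributed as $Z$. The new process meets the floors. By optional stopping, its expected maximum exceeds that of $X$ by at most $o(1)$ as $L\to\infty$. So we may assume that the quadratic variations are bounded.

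Apply Theorem 6 to $S_i=\exp(\epsilon x_i+\epsilon X_i-\epsilon^2[X_i]/2)$, with the floors multiplied by $\epsilon^2$. As $\epsilon\to0$, we have $(S_{i,T}-1)/\epsilon\to x_i+X_{i,T}$ in $L^1$, and the same holds on the Gaussian side. □

**Theorem 8** *Let $X$ be a continuous martingale in $\mathbb R^d$ with $X_0=0$ and $[X]_T\succeq\Sigma$ almost surely, where $\Sigma\succeq0$ is deterministic. If $d=2$ or $\operatorname{rank}\Sigma\le1$, then $\mathbb Ef(X_T)\ge\mathbb Ef(N(0,\Sigma))$ for every convex $f:\mathbb R^d\to\mathbb R$.*

**Proof:** By monotone convergence we may take $f(y)=\max_{i\le N}(x_i+\theta_i\cdot y)$. If $\Sigma=vv^\top$, then $[(\theta_i-\theta_j)\cdot X]_T\ge(\theta_i\cdot v-\theta_j\cdot v)^2$. The rank-one case of Corollary 7, applied to the martingales $\theta_i\cdot X$, gives the claim.

Now let $d=2$, and let $\tau\le T$ be the first time that $\Sigma-[X]_t$ is singular. The matrix $\Sigma'=\Sigma-[X]_\tau$ is positive semidefinite of rank at most one, and $[X]_T-[X]_\tau\succeq\Sigma'$. Apply the first case under the conditional law given the path up to $\tau$. This gives $\mathbb Ef(X_T)\ge\mathbb Ef(X_\tau+\sqrt{\Sigma'}g)$, with $g$ independent of $X$. The last vector is $N(0,\Sigma)$, because its characteristic function is
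$$e^{-\theta^\top\Sigma\theta/2}\,\mathbb E\,e^{\mathrm i\theta\cdot X_\tau+\theta^\top[X]_\tau\theta/2}=e^{-\theta^\top\Sigma\theta/2}.\qquad\square$$

### 5.2 Two statements that fail

**Ceilings do not give the Black–Scholes upper bound.** Take $k$ groups of $k^2$ martingales. First give each group one common Brownian increment of variance $1/2$, independently across groups. Then give each member of the leading group its own increment of variance $1$. Every pair accumulates quadratic variation at most $2$, and the expected maximum is $(3+o(1))\sqrt{\ln k}$. For $k^3$ independent standard Gaussians it is only $(\sqrt6+o(1))\sqrt{\ln k}$. The scaling in Corollary 7 turns this into an example with prices.

**Theorem 8 does not hold for the covariation of log prices.** Let $S_1=1+W$ and $S_2=1-W$, stopped when $|W|=1/2$ and time-changed to a finite interval. The covariation $A$ of the log prices is almost surely positive definite, since the direction of $(1/S_1,-1/S_2)$ varies along the path. When $A\not\succeq\epsilon I$, continue each price by an independent geometric Brownian motion of variance $\epsilon$. The floor $\epsilon I$ is now always met. The basket call $(S_1+S_2-2)^+$ is worth at most $2\sqrt\epsilon\,\Pr(A\not\succeq\epsilon I)=o(\sqrt\epsilon)$, whereas its Black–Scholes price has order $\sqrt\epsilon$.

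### 5.3 What remains open

We conjecture that Theorem 6 holds for every $N$ and every Euclidean $Q$, which would give Theorem 8 in every dimension. We have not proved this. Theorem 3 holds for all $N$, so the only missing step is a potential.

## A Literature review

The closest earlier work is the guaranteed loss of [5] and its continuation by Gofer and Mansour [9], who derive lower bounds for at-the-money calls from regret lower bounds on individual sequences. Those price bounds concern one stock and a bond. The papers [1, 2, 6] study adversarial upper prices for one stock and their relation to Black–Scholes.

Hedging by the remaining quadratic variation appears in [4, 14]. The comparison theorems of [7], and the multivariate ones of [3], order the volatilities at each instant. Nourdin, Peccati and Viens [16] extend Sudakov–Fernique to non-Gaussian vectors under a hypothesis on Malliavin derivatives, which is different from a floor on realized variation. The one-dimensional stopping argument gives Theorem 8 for functions of a single linear projection, but projections do not determine the multivariate convex order; see [10].

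We borrow two techniques. Writing a maximum as a signed sum over the faces of a complex is in the spirit of Naiman and Wynn [15]. Smoothing a subsolution to control a discretization error follows Krylov [12].

## B Proofs from Section 3

**Proof of Theorem 3:** Every derivative of the density $1/(\pi\cosh x)$ is bounded by a multiple of that density. Hence $w$ is smooth, and for fixed $\delta$ its derivatives in $(\ln S,R)$ are $O\big((1+|R|)\sum_iS_i\big)$. Monotonicity and property 2 pass to $w$ by averaging. Differentiating property 2 at $t=0$ gives
$$\mathcal L_hw\ge0\quad\text{for all }h.\tag{5}$$

Let $\lambda_{ij}=\partial w/\partial R_{ij}\ge0$. It is a limit of smoothed nonnegative difference quotients of $u$, and the logarithm of the smoothing density is $1$-Lipschitz. So if each $\ln S_k$ moves by at most $2M$ and each entry of $R$ by at most $4M^2$, then $\lambda_{ij}$ changes by a factor of at most $\Gamma$.

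*One step.* Let $|r_i|\le M$, and put $\Lambda=\sum_{i<j}\lambda_{ij}(S,R)q_{ij}(r)$. For $s\in[0,1]$ let $S^s=S(1+sr)$ and $h^s=r/(1+sr)$. Since
$$h_i^s-h_j^s=\frac{r_i-r_j}{(1+sr_i)(1+sr_j)},$$
we have $q(h^s)\ge(1+M)^{-4}q(r)$. Taylor's formula and (5) give
$$w(S^1,R)-w(S,R)-\sum_iS_ir_i\,\partial_{S_i}w(S,R)\ge\int_0^12(1-s)\sum_{i<j}\lambda_{ij}(S^s,R)q_{ij}(h^s)\,ds\ge\frac{\Lambda}{\Gamma(1+M)^4}.$$
Also $w(S^1,R)-w(S^1,R-\kappa q(r))\le\kappa\Gamma\Lambda$, which is the same quantity. Therefore
$$w(S^1,R-\kappa q(r))\ge w(S,R)+\sum_iS_ir_i\,\partial_{S_i}w(S,R).$$
By induction $G_t\le w(S_t,R_t)-c_N\delta\sum_iS_{i,t}$. On a floor path $R_T\le0$, so (2) gives $G_T\le\max_iS_{i,T}$.

*The initial value.* Let $Q_*$ be the least positive entry of $Q$, or $1$ if $Q=0$. Put $\theta=(\kappa-\delta^2\max|\zeta_{ij}|/Q_*)^+$, so that $\theta Q\le(\kappa Q+\delta^2\zeta)^+$. The function $\mathrm{BS}$ is convex and nondecreasing in the prices, and $\mathbb Ee^{\delta\xi_i}\ge1$. Property 3, Jensen's inequality and (1) give
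$$w(S_0,\kappa Q)\ge\mathbb E\,\mathrm{BS}(S_0,\theta Q)\ge\mathrm{BS}(S_0,Q)-O(1-\mathbb E\theta)=\mathrm{BS}(S_0,Q)-O(\sqrt M).$$
This proves (a).

*Continuous time.* Let $A_{ij,t}=[\ln(S_i/S_j)]_t$. Every positive semidefinite matrix is a sum of matrices $hh^\top$. So by Itô's formula and (5), $w(S_t,Q-A_t)$ is a local submartingale. It lies between $0$ and a constant multiple of the martingale $\sum_iS_{i,t}$, so it is a submartingale. With (2),
$$w(S_0,\kappa Q)\le w(S_0,Q)\le\mathbb E\max_iS_{i,T}+c_N\delta\sum_iS_{i,0}.$$
Letting the parameter $M$ tend to zero proves (b). □

## C Proofs from Section 4

**Proof of Lemma 4:** If $B$ is not curved, the claims follow from (4). So assume that $B$ is curved. Then all three angles, and all entries of $B$, are positive.

Let $\Phi$ be the standard normal distribution function, and let $\Phi_2(\cdot,\cdot;\rho)$ be the bivariate one with correlation $\rho$. It is strictly increasing in $\rho\in[-1,1]$, since its derivative in $\rho$ is the bivariate density. With $t_i=\ln(z/S_i)/a_i+a_i/2$,
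$$U'(z)=1-\sum_i\Phi(t_i)+\sum_{i<j}\Phi_2(t_i,t_j;\cos\alpha_{ij}).\tag{6}$$
For fixed $t_i$ the right side is strictly decreasing in each angle. If the angles are those between three planar unit vectors $n_i$, inclusion–exclusion shows that it equals
$$\Pr(n_i\cdot g<t_i\text{ for all }i)+\Pr(n_i\cdot g>t_i\text{ for all }i).\tag{7}$$

*Flattening the cone.* Let $B^s$ be obtained by adding $s$ to each $B_{0i}$. For $s>0$ the three triangles are nondegenerate, and their apex angles tend to zero as $s\to\infty$. Let $s^*>0$ be the first $s$ at which the angles sum to $2\pi$. Then $B^{s^*}$ is planar and agrees with $B$ on $\{1,2,3\}$. This proves the first claim.

Now work with $B^s$ for $0<s\le s^*$. Put $\tau_{ij}=(t_j-t_i\cos\alpha_{ij})/\sin\alpha_{ij}$. For $\{i,j,k\}=\{1,2,3\}$, the derivative of (6) in $t_i$ is
$$\Phi'(t_i)\big(\Phi(\tau_{ij})+\Phi(\tau_{ik})-1\big),$$
which has the sign of $\tau_{ij}+\tau_{ik}$. This sum is affine in $\ln z$, with slope
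$$\frac1{a_j\sin\alpha_{ij}}+\frac1{a_k\sin\alpha_{ik}}-\frac{\sin(\alpha_{ij}+\alpha_{ik})}{a_i\sin\alpha_{ij}\sin\alpha_{ik}} .$$
The slope is positive because $\pi<\alpha_{ij}+\alpha_{ik}<2\pi$. Let $z_1(s)$ be the largest of the roots of the three sums. It is continuous in $s$, and $U''>0$ on $(z_1(s),\infty)$.

At $z_1(s)$ we have $\tau_{ij}+\tau_{ik}=0$ for some $i$. Take
$$n_i=(1,0),\qquad n_j=(\cos\alpha_{ij},\sin\alpha_{ij}),\qquad n_k=(\cos\alpha_{ik},-\sin\alpha_{ik}).$$
These vectors positively span the plane, and the three lines $n_l\cdot g=t_l$ pass through $(t_i,\tau_{ij})$. So both probabilities in (7) vanish. The angle between $n_j$ and $n_k$ is $2\pi-\alpha_{ij}-\alpha_{ik}$.

- If $s<s^*$, this angle is smaller than $\alpha_{jk}$, so $U'(z_1(s))<0$.
- If $s=s^*$, the $n_l$ realize the model. Then $\min_lY_l\le z_1(s^*)\le\max_lY_l$ almost surely, and (4) gives $U(z_1(s^*))=\mathrm{BS}_{123}$.

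Let $s<s^*$. Since $U'\to1$ as $z\to\infty$, the function $U'$ has a unique zero $z_2(s)$ above $z_1(s)$. It depends smoothly on $s$, and $U'>0$ beyond it. Put $m(s)=U(z_2(s))$, computed with $B^s$. The equation $\mathcal L_hU=0$, with $h$ the indicator of the apex, gives
$$m'(s)=\partial_sU=\tfrac12z_2^2\,U''(z_2)>0 .$$
Also $m(s)\le U(z_1(s))$, which tends to $\mathrm{BS}_{123}$ as $s\uparrow s^*$. Hence $m(s)\le\mathrm{BS}_{123}$ on $(0,s^*)$.

*Returning to $B$.* Suppose that $U'(z)<0$ for the array $B$ and some $z\ge S_0$. By continuity of (6), the same holds for $B^s$ with small $s>0$. Then $z<z_2(s)$, so $\widehat U(S,B^s)\le m(s)\le\mathrm{BS}_{123}$. Letting $s\to0$ contradicts the hypothesis. Therefore $U'\ge0$ on $[S_0,\infty)$, and $\widehat U=U$.

Finally, suppose that $\alpha_{12}=\pi$. The apex is strictly best in $\{0,1,2\}$ with positive probability exactly when $t_1+t_2>0$ at $z=S_0$. If this fails, then $t_1+t_2=0$ at some $z\ge S_0$. Reducing $\alpha_{13}$ and $\alpha_{23}$ until they sum to $\pi$ strictly increases (6). It also produces planar vectors with $n_2=-n_1$, for which (7) vanishes. So $U'(z)<0$, a contradiction. □

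**Proof of Theorem 5:** Let $u$ be either function. The feasible models form a compact set and their values are continuous. So the maximum is attained and $u$ is upper semicontinuous. Monotonicity and property 3 are immediate. Property 1 follows from (1) for flat models, and from (3) at $z=\max_iS_i$ for cone models.

Given $(S,R)$, choose an optimal model as follows.

- If a flat model is optimal, take one with the fewest assets. Each of its assets is then strictly best with positive probability. In particular its points $v_i$ are distinct.
- Otherwise take an optimal cone model. By (4) it is curved, and it satisfies $\widehat U>\mathrm{BS}_{123}$.

In both cases $0<B_{ij}\le R_{ij}$ for all pairs in the model. Thus $(1-\epsilon)B$ stays feasible near $R$, which shows that $u$ is also lower semicontinuous.

It remains to prove property 2. Fix $h$ and put $S'=Se^{hy-h^2t/2}$. We first show that there are numbers $p,c$ such that, as $y\to0$ and $t\downarrow0$,
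$$u(S',R-tq(h))\ge u(S,R)+py+c(y^2-t)+o(y^2+t).\tag{8}$$

Call $F$ *exact* if it is a linear combination of functions $\mathrm{BS}_I$, over sets $I$ on which $B$ is nondegenerate. Such an $F$ is smooth near $(S,B)$ and has $\mathcal L_hF=0$. Hence $F(S',B-tq(h))$ has an expansion of the form in (8). It therefore suffices to find an exact $F$ with $F(S,B)=u(S,R)$, and a model $B'\le B-tq(h)$ whose value at $S'$ is
$$F(S',B-tq(h))+o(y^2+t).$$

We will use the following observation.

> $(*)$ If $B$ is Euclidean and degenerate, then $B-tq(h)$ is not a nondegenerate Euclidean array.

Otherwise, appending the coordinates $\sqrt t\,h_i$ would give a nondegenerate realization of $B$.

Part (a) needs only Case 1 below.

*Case 1: a one-factor model.* Number its assets in increasing order of $v_i$, with gaps $b_k=v_{k+1}-v_k$. Let $B'$ be the one-factor model with gaps $b_k'=(b_k^2-t(h_{k+1}-h_k)^2)^{1/2}$. The triangle inequality for the planar vectors $(b_k',\sqrt t(h_{k+1}-h_k))$ gives
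$$\Big(\sum_{i\le k<j}b_k'\Big)^2+t(h_j-h_i)^2\le\Big(\sum_{i\le k<j}b_k\Big)^2 .$$
That is, $B'\le B-tq(h)$.

Each asset is sometimes strictly best, so the value of $g$ at which $Y_{k+1}$ overtakes $Y_k$ increases strictly with $k$. This persists for $(S',B')$, and it implies $\max_kY_k=Y_1+\sum_k(Y_{k+1}-Y_k)^+$. We may therefore take $F=S_1+\sum_k(\mathrm{BS}_{k,k+1}-S_k)$, with no error.

*Case 2: a nondegenerate flat model on $J$.* Take $B'=B-tq(h)$ and $F=\mathrm{BS}_J$.

*Case 3: four planar points, not all collinear, and none strictly inside the triangle of the others.* Label them so that $v_3,v_4$ lie strictly on opposite sides of the line $v_1v_2$, and
$$\theta v_1+(1-\theta)v_2=\sigma v_3+(1-\sigma)v_4,\qquad0<\theta\le1,\quad0<\sigma<1 .$$
With $\ell_i=\ln Y_i$, the quantity
$$\Delta=\theta\ell_1+(1-\theta)\ell_2-\sigma\ell_3-(1-\sigma)\ell_4$$
does not depend on $g$. If $\theta=1$, then $\Delta>0$, because asset $1$ is sometimes strictly best. If $\theta<1$, exchange the two pairs if necessary so that $\Delta\ge0$.

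Let $B'$ equal $B-tq(h)$ on the five pairs other than $34$. Determine $B'_{34}$ by laying the triangles $123$ and $124$ in a plane, on opposite sides of their common edge. Folding along that edge produces nondegenerate tetrahedra whose $34$ entries fill an interval just below $B'_{34}$. For small $t$ the length of this interval is bounded away from zero, while $B_{34}-tq_{34}(h)-B'_{34}=O(t)$. So $(*)$ forces $B'_{34}\le B_{34}-tq_{34}(h)$.

Take $F=\mathrm{BS}_{123}+\mathrm{BS}_{124}-\mathrm{BS}_{12}$. The value of the new model is $F(S',B-tq(h))-\mathcal E$, where
$$\mathcal E=\mathbb E\big(\min(Y_3,Y_4)-\max(Y_1,Y_2)\big)^+$$
is computed in that model. It vanishes at $y=t=0$, since $\Delta\ge0$. The new coefficients $\theta',\sigma'$ differ from $\theta,\sigma$ by $O(t)$, and $\Delta'=\Delta+O(\eta)$ with $\eta=|y|+t$. Consider the event $\min(\ell_3,\ell_4)>\max(\ell_1,\ell_2)$.

- If $\Delta>0$, the event forces $\Delta'\le(\theta'-1)^+|\ell_1-\ell_2|$. So $|g|$ is at least of order $1/t$, and $\mathcal E=o(t)$.
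- If $\Delta=0$, all four weights are bounded away from zero. The event then forces all four $\ell_i$ to be within $O(\eta)$ of each other. This confines $g$ to a bounded set of area $O(\eta^2)$, on which the integrand is $O(\eta)$. So $\mathcal E=O(\eta^3)=o(y^2+t)$.

*Case 4: four planar points, one strictly inside the triangle of the others.* Take the inner point as apex. The difference between $\ln Y_0$ and a suitable convex combination of the other $\ln Y_i$ is constant. It is positive because the apex is sometimes strictly best. Thus $Y_0>\min_{i\ge1}Y_i$, and (4) gives $\widehat U=U=\mathrm{BS}>\mathrm{BS}_{123}$.

Let $B'=B-tq(h)$. For small $t$ its three triangles are nondegenerate, and its apex angles satisfy strict triangle inequalities. If they summed to less than $2\pi$, they would form the corner of a nondegenerate tetrahedron, contrary to $(*)$. So $B'$ is a cone model. The inequality $\widehat U>\mathrm{BS}_{123}$ persists at $(S',B')$ by continuity, and Lemma 4 gives $\widehat U=U$ there. Take $F=U$.

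*Case 5: a curved cone model.* Let $B'=B-tq(h)$, except that $B'_{ij}=(a_i'+a_j')^2$ whenever $\alpha_{ij}=\pi$. As in Case 1, $B'\le B-tq(h)$. For small $t$ the model $B'$ is still curved, and continuity and Lemma 4 give $\widehat U=U$ at $(S',B')$.

Each triangle with $\alpha_{ij}<\pi$ is nondegenerate. For a triangle with $\alpha_{ij}=\pi$, the last claim of Lemma 4 and the identity in Case 1 give
$$\mathrm{BS}_{0ij}=\mathrm{BS}_{0i}+\mathrm{BS}_{0j}-S_0,$$
both at $(S,B)$ and at $(S',B')$. Making these substitutions in $U$ yields an exact $F$, with no error.

These cases are exhaustive, so (8) holds at every $(S,R)$.

*From (8) to property 2.* By rescaling $h$ it suffices to treat time $1$. Let $\psi(y,t)$ be the left side of (8) on $\mathbb R\times[0,1]$. For $K>\max_i|h_i|$ and $\epsilon>0$ put
$$H(y,t)=\mathbb E\,\psi(y+W_{1-t},1)+\epsilon e^{K^2(1-t)}\cosh Ky .$$
Then $H_t+\frac12H_{yy}<0$ for $t<1$. The continuous function $\psi-H$ is negative at $t=1$. By property 1 it tends to $-\infty$ as $|y|\to\infty$, uniformly in $t$.

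If $\psi-H$ were positive somewhere, it would attain its maximum at a point with $t<1$. Applying (8) at that point gives $H_{yy}\ge2c$ and $H_t\ge-c$, a contradiction. Hence $\psi(0,0)\le H(0,0)$, and letting $\epsilon\to0$ proves property 2. □
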